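# An Energy Proof of the Optimality of (Accelerated) SGD for High-Dimensional Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu, Chen and Fang (2024) bounded the last-iterate error of the stochastic heavy ball method with exponentially decaying step sizes on high-dimensional quadratics. Their proof estimates products of non-commuting matrices in several spectral regimes. We give a short, self-contained proof based on one quadratic energy. The energy contracts under every noiseless step, and it cannot increase when the step size is lowered. Each eigendirection therefore obeys a first-order scalar recursion like that of plain SGD. Solving it proves their theorem, with fewer logarithmic factors and for a wider range of momenta. We also include short proofs of the matching lower bound and the resulting optimality statements.

## 1 Introduction

Stochastic gradient descent (SGD) is usually run with momentum and a decreasing step size. Quadratic objectives allow a precise study of how the two interact. We consider

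$$
\min_{\mathbf w\in\mathbb R^d} f(\mathbf w)=\mathbb E_{\xi}F(\mathbf w,\xi),\qquad F(\mathbf w,\xi)=\tfrac12\mathbf w^\top\mathbf H(\xi)\mathbf w-\mathbf b(\xi)^\top\mathbf w, \tag{1.1}
$$

with gradient noise whose covariance is dominated by a multiple of the Hessian. When $d$ is large compared with the number $T$ of samples, only some eigendirections can be learned. A useful bound must then track bias and variance direction by direction.

The main theorem of Zhang et al. (2024, Theorem 1) is such a bound for stochastic heavy ball (SHB) with step decay. Combined with a lower bound, it identifies power-law problems on which SGD or SHB is min-max optimal up to logarithms.

The difficulty is that the $2\times2$ iteration matrices for different step sizes do not commute. The original proof handles this through thirteen lemmas, three of them imported from Pan et al. (2024). It separates real from complex eigenvalues and compares matrix products with matrix powers. It then treats three regimes for the variance and three for the bias, with a further expansion for the bias in flat directions.

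We replace these steps by one function. Let $x_t$ be the error along an eigenvector with eigenvalue $\lambda$, let $\beta$ be the momentum, and put $h=\eta_t\lambda$, where $\eta_t$ is the step size. The function is

$$
\frac{(x_t-\beta x_{t-1})^2+(x_t-x_{t-1})^2+2h\,x_tx_{t-1}}{2-h}.
$$

Its contraction comes from adding two differences of squares. The denominator makes it monotone in $h$, so lowering the step size costs nothing. No matrix product has to be estimated.

### 1.1 Our Contributions

- We reduce SHB to a scalar first-order recursion, for every momentum in $[0,1)$ and every nonincreasing schedule with $\eta_0\le1/\lambda_1$ (Lemma 1).
- We solve the recursion for step decay with a single estimate that serves both bias and variance (Theorem 1). This gives the main theorem of Zhang et al. (Corollary 1). The proof is in Section 5.1 and uses no outside result.
- We recover their lower bound, by a classical argument, and their optimality results (Theorems 2–4).

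## 2 Related Works

**(Accelerated) SGD with step decay.** Ge et al. (2019) showed that geometric step decay makes the last iterate of SGD nearly optimal for least squares. Wu et al. (2022) obtained dimension-free bounds. Our stage-by-stage summation follows the pattern of these analyses. Pan et al. (2024) treated SHB on strongly convex quadratics and introduced the matrix comparison on which Zhang et al. (2024) build. Liu et al. (2025) and Wan and Fang (2026) study other accelerated recursions in linear regression, the latter with tail averaging. The proof of Zhang et al. is the only earlier proof of their theorem that we know.

**Lyapunov functions for momentum.** The ingredients of our energy have precedents. The variable $x_t-\beta x_{t-1}$ appears, up to scaling, in Ghadimi et al. (2015). The product $x_tx_{t-1}$ as a discrete potential comes from the modified Hamiltonian of the Störmer–Verlet method. Orvieto (2023) used it for deterministic heavy ball on convex quadratics, and Orvieto (2026) extended that construction to strongly convex objectives with fixed parameters. These two papers are the closest in technique. The continuous-time analogue of our numerator is a standard Lyapunov function for Langevin dynamics (Mattingly et al., 2002). What we add is a discrete combination that contracts in every damping regime, a normalization that is monotone in the step size, and the resulting analysis of step decay.

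**Min-max bounds over boxes.** The lower bound concerns a Gaussian mean restricted to a hyperrectangle, a classical problem (Donoho et al., 1990). We use the hypercube and two-point methods of Assouad and Le Cam (see Yu, 1997) and claim no novelty for that argument.

## 3 Problem Setup and Preliminaries

**Notations.** We write $p\wedge q=\min\{p,q\}$. The relation $p\lesssim q$ means $p\le Cq$, with $C$ universal unless stated otherwise, and $p\asymp q$ means $p\lesssim q\lesssim p$.

The Hessian $\mathbf H=\mathbb E\mathbf H(\xi)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $\mathbf w^{(j)}$ is the $j$-th coordinate of $\mathbf w$ in an orthonormal eigenbasis. For a minimizer $\mathbf w_*$,

$$
f(\mathbf w)-f(\mathbf w_*)=\frac12\sum_{j=1}^d\lambda_j\big(\mathbf w^{(j)}-\mathbf w_*^{(j)}\big)^2. \tag{3.1}
$$

Null directions do not contribute, so we take all $\lambda_j>0$. The gradient noise is $\boldsymbol\zeta_t=\nabla F(\mathbf w_t,\xi_t)-\nabla f(\mathbf w_t)$.

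**Assumption 1.** The samples $\xi_t$ are i.i.d., $\mathbb E[\boldsymbol\zeta_t\mid\mathbf w_t]=0$, and $\mathbb E[\boldsymbol\zeta_t\boldsymbol\zeta_t^\top\mid\mathbf w_t]\preceq\sigma^2\mathbf H$.

Since $\boldsymbol\zeta_t$ depends only on $\mathbf w_t$ and the fresh sample $\xi_t$, both relations also hold conditionally on $\xi_0,\dots,\xi_{t-1}$.

### 3.1 Algorithm

SHB starts from $\mathbf w_{-1}=\mathbf w_0=\mathbf 0$, iterates

$$
\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla F(\mathbf w_t,\xi_t)+\beta(\mathbf w_t-\mathbf w_{t-1}), \tag{3.2}
$$

and returns $\mathbf w_T$. The schedule has $n=\log_2T$ stages of length $K=T/n$:

$$
\eta_t=4^{-\ell}\eta_0\qquad\text{for }\ \ell K\le t<(\ell+1)K,\quad 0\le\ell<n. \tag{3.3}
$$

This is Algorithm 1 of Zhang et al. (2024), and $\beta=0$ gives SGD. Like them, we treat $n$ and $K$ as integers. Appendix B shows that rounding affects only the constants.

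## 4 Main Results

### 4.1 Upper Bound

**Theorem 1.** *Under Assumption 1, run (3.2)–(3.3) with $0<\eta_0\le1/\lambda_1$ and $0\le\beta\le1-30/K$. Put $u_j=K\eta_0\lambda_j/(1-\beta)$. Then*

$$
\mathbb Ef(\mathbf w_T)-f(\mathbf w_*)\lesssim
\underbrace{\sum_{j=1}^d\lambda_j\big(\mathbf w_*^{(j)}\big)^2\,(1\wedge u_j^{-2})}_{\text{Bias}}
+\underbrace{\frac{\sigma^2}{K}\sum_{j=1}^d(1\wedge u_j^{2})}_{\text{Variance}} . \tag{4.1}
$$

*If $\beta=0$, the factor $1\wedge u_j^{-2}$ may be replaced by $e^{-u_j/7}$.*

**Corollary 1** (Theorem 1 of Zhang et al., 2024). *Let $T\ge16$, $A=256\log_2T\cdot\ln T$, $0<\eta_0\le1/\lambda_1$ and $0\le\sqrt\beta\le1-A/T$. Let $k^*$ be the number of indices $k$ with $\lambda_k\eta_0\ge(1-\sqrt\beta)/T$. Under Assumption 1,*

$$
\begin{aligned}
\mathbb Ef(\mathbf w_T)-f(\mathbf w_*)\lesssim{}&\sum_{j\le k^*}\frac{(\log_2T)^2A(1-\sqrt\beta)}{\eta_0T}\big(\mathbf w_*^{(j)}\big)^2+(\log_2T)^2\sum_{j>k^*}\lambda_j\big(\mathbf w_*^{(j)}\big)^2\\
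&+\sigma^2\Bigg(\frac{(\lambda_1^2\eta_0^2+A^2)k^*}{T}+\frac{\eta_0^2T}{(1-\sqrt\beta)^2}\sum_{j>k^*}\lambda_j^2\Bigg).
\end{aligned} \tag{4.2}
$$

**Remark.** We obtain (4.2) from the bound (5.5) below, in which all four terms have smaller logarithmic factors. Zhang et al. write the momentum condition as $\beta\le(1-A/T)^2$ and use it in the form stated here. The two forms agree when $T\ge A$. Appendix B treats the finitely many remaining horizons.

### 4.2 Information-theoretic Lower Bound

Fix $\mathbf H$ and positive numbers $\bar w_1,\dots,\bar w_d$. Let $\mathcal F$ be the class of problems (1.1) with Hessian $\mathbf H$, gradient noise covariance at most $\sigma^2\mathbf H$, and $|\mathbf w_*^{(j)}|\le\bar w_j$ for all $j$.

**Theorem 2** (Theorem 2 of Zhang et al., 2024). *Every possibly randomized estimator $\hat{\mathbf w}$ based on $T$ independent observations $(\mathbf H(\xi_t),\mathbf b(\xi_t))$ satisfies*

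$$
\sup_{\mathcal F}\big(\mathbb Ef(\hat{\mathbf w})-f(\mathbf w_*)\big)\ge\frac18\sum_{j=1}^d\Big(\frac{\sigma^2}{T}\wedge\lambda_j\bar w_j^2\Big).
$$

### 4.3 Optimality Analysis of (Accelerated) SGD

Suppose first that $\lambda_j\asymp j^{-a}$ and $\lambda_j(\mathbf w_*^{(j)})^2\lesssim j^{-b}$ with $a,b>1$. For this class, implied constants may depend on $a$, $b$ and the constants in these two conditions. For fixed $\sigma>0$ and $d\ge T^{1/b}$, the indices $j\le T^{1/b}$ in Theorem 2 give a lower bound of order $T^{-1+1/b}$. The parameter choices of Zhang et al. attain it up to logarithms.

**Theorem 3.** *Under Assumption 1 and these decay conditions, let $K\ge30$ and consider either of the following settings.*

1. *$b<a\le2b$, $\eta_0=1/(2\lambda_1)$ and $\sqrt\beta=1-AT^{1-a/b}\ge0$. Put $p=3$.*
2. *$a\le b$, $\eta_0=T^{a/b-1}/(2\lambda_1)$ and $\beta=0$. Put $p=1$.*

*Then, with $n=\log_2T$,*

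$$
\mathbb Ef(\mathbf w_T)-f(\mathbf w_*)\lesssim\big(n^{p(b-1)/a}+\sigma^2n^{1-p/a}\big)\,T^{-1+1/b}.
$$

The corresponding prefactors in Zhang et al. are $n^6+\sigma^2n^8$ and $n^{2(b-1)/a}+\sigma^2n^4$. Their optimality result under an $\ell_\infty$ constraint also follows.

**Theorem 4.** *Let $\mathbf H$ be arbitrary, $\bar w_j=c$ for all $j$, $\sigma>0$ and $K\ge30$. Put $r=c^2\lambda_1/\sigma^2$. SGD with schedule (3.3) and $\eta_0=1/\lambda_1$ attains the min-max error over $\mathcal F$ within a factor $O((r+r^{-1})\log T)$.*

Theorems 3 and 4 are derived in Appendix A.

## 5 Proof of Main Theorems

### 5.1 Proof of Theorem 1

Fix a direction $j$ and write

$$
\lambda=\lambda_j,\qquad x_t=\mathbf w_t^{(j)}-\mathbf w_*^{(j)},\qquad\delta=1-\beta,\qquad h_t=\eta_t\lambda,\qquad g_t=h_t/\delta .
$$

Then $x_{-1}=x_0=-\mathbf w_*^{(j)}$, and (3.2) becomes

$$
x_{t+1}=(1+\beta-h_t)x_t-\beta x_{t-1}-\eta_t\boldsymbol\zeta_t^{(j)}. \tag{5.1}
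$$

The next lemma says that this behaves like SGD with effective step $g_t$, except that the contraction rate is capped at $\delta$. We prove it after deducing the theorem.

**Lemma 1.** *Let $\beta\in[0,1)$ and $1\ge h_0\ge\dots\ge h_{T-1}>0$. Under Assumption 1, there are numbers $R_t\ge0$ such that $R_0\le2(1+2g_0/\delta)\lambda x_0^2$, $\ \frac\lambda2\mathbb Ex_T^2\le R_T$, and*

$$
R_{t+1}\le\Big(1-\frac{\delta\wedge g_t}{7}\Big)R_t+4\sigma^2g_t^2\qquad(0\le t<T). \tag{5.2}
$$

**Proof of Theorem 1.** Put $s_\ell=4^{-\ell}u_j/30$, so that $Kg_t=30s_\ell$ during stage $\ell$. Applying (5.2) over that stage gives

$$
R_{(\ell+1)K}\le\theta_\ell R_{\ell K}+\frac{3600\,\sigma^2}{K}s_\ell^2,\qquad\theta_\ell=\exp\Big(-\frac{K\delta\wedge30s_\ell}{7}\Big)\le1 .
$$

Since $K\delta\ge30$, we have $\theta_\ell\le e^{-30/7}<4^{-3}$ whenever $s_\ell\ge1$. We claim that

$$
P_\ell:=\theta_\ell\theta_{\ell+1}\cdots\theta_{n-1}\le1\wedge s_\ell^{-3}\qquad(0\le\ell\le n). \tag{5.3}
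$$

This is clear if $s_\ell\le1$. That includes $\ell=n$, because $u_j\le K/\delta\le K^2/30$ gives $s_n\le(K/(30\cdot2^n))^2\le1$. If $s_\ell>1$, downward induction gives $P_\ell=\theta_\ell P_{\ell+1}\le4^{-3}s_{\ell+1}^{-3}=s_\ell^{-3}$.

Now unroll the stages, using $s_{\ell-1}=4s_\ell$ and $g_0/\delta=30s_0/(K\delta)\le s_0$:

$$
R_T\lesssim P_0R_0+\frac{\sigma^2}{K}\sum_{\ell=1}^ns_\ell^2P_\ell
\lesssim(1+s_0)(1\wedge s_0^{-3})\lambda x_0^2+\frac{\sigma^2}{K}\sum_{\ell=1}^n\big(s_\ell^2\wedge s_\ell^{-1}\big). \tag{5.4}
$$

The first term is $\lesssim(1\wedge u_j^{-2})\lambda x_0^2$. In the last sum, the terms with $s_\ell\le1$ and those with $s_\ell>1$ form two geometric series, of total at most $\frac{16}{15}+\frac43$. The sum is also at most $\sum_{\ell\ge1}s_\ell^2=s_0^2/15$, so it is $\lesssim1\wedge u_j^2$. Summing over $j$ and using (3.1) proves (4.1).

If $\beta=0$, then $g_0\le1=\delta$, so $P_0R_0\le\theta_0R_0\le6e^{-u_j/7}\lambda x_0^2$. ∎

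**Proof of Corollary 1.** We have $1-\sqrt\beta\le\delta\le2(1-\sqrt\beta)$. Thus $K\delta\ge KA/T=256\ln T\ge30$, and Theorem 1 applies. Fix any $k$. For $j\le k$, bound the two minima in (4.1) by $u_j^{-1}$ and $1$, respectively. For $j>k$, bound them by $1$ and $u_j^2$. Since $K=T/n$,

$$
\begin{aligned}
\mathbb Ef(\mathbf w_T)-f(\mathbf w_*)\lesssim{}&\sum_{j\le k}\frac{n(1-\sqrt\beta)}{\eta_0T}\big(\mathbf w_*^{(j)}\big)^2+\sum_{j>k}\lambda_j\big(\mathbf w_*^{(j)}\big)^2\\
&+\sigma^2\Bigg(\frac{nk}{T}+\frac{\eta_0^2T}{n(1-\sqrt\beta)^2}\sum_{j>k}\lambda_j^2\Bigg).
\end{aligned} \tag{5.5}
$$

Take $k=k^*$ and use $1\le n\le A$. ∎

It remains to prove Lemma 1. For $h\in[0,1]$ and real $x,x_-$, define

$$
\Phi_h(x,x_-)=\frac{y^2+v^2+2hxx_-}{2-h},\qquad\text{where }\ y=x-\beta x_-,\quad v=x-x_- .
$$

**Lemma 2.** *Let $\beta\in[0,1)$.*

*(i) $\Phi_h(x,x_-)$ is nondecreasing in $h$ and is at least $\delta^2x^2/4$.*

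*(ii) If $0<h\le1$ and $x_+=(1+\beta-h)x-\beta x_-$, then*

$$
\Phi_h(x_+,x)\le\Big(1-\frac{\delta\wedge(h/\delta)}{7}\Big)\Phi_h(x,x_-).
$$

**Proof.** (i) Substituting $v^2=(x+x_-)^2-4xx_-$ gives

$$
\Phi_h(x,x_-)=\frac{y^2+(x+x_-)^2}{2-h}-2xx_-,
$$

which is nondecreasing in $h$. Also $\delta x=y-\beta v$, so $\delta^2x^2\le2(y^2+v^2)=4\Phi_0(x,x_-)$.

(ii) The updated variables are $y_+=x_+-\beta x=y-hx$ and $v_+=x_+-x=\beta v-hx$. Therefore

$$
(y_+^2-y^2)+(v_+^2-\beta^2v^2)=-hx\,(y_++y+v_++\beta v)=-2hx\,(x_+-\beta x_-).
$$

Put $D=v^2+2hxx_-$, so that $y^2+D$ is the numerator of $\Phi_h(x,x_-)$. Rearranging and using $\beta^2\le\beta$,

$$
y_+^2+v_+^2+2hx_+x=y^2+\beta^2v^2+2\beta hxx_-\le(y^2+D)-\delta D. \tag{5.6}
$$

The identity $D=(1-h)v^2+h(x^2+x_-^2)$ shows that $D\ge hx_-^2$ and $D\ge v^2/2$. Since $y=v+\delta x_-$,

$$
y^2+D\le2v^2+2\delta^2x_-^2+D\le\Big(5+\frac{2\delta^2}{h}\Big)D\le\frac{7\,\delta D}{\delta\wedge(h/\delta)} .
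$$

Insert this lower bound on $\delta D$ into (5.6) and divide by $2-h$. ∎

**Proof of Lemma 1.** Set $h_T=0$ and

$$
R_t=\frac{2\lambda}{\delta^2}\,\mathbb E\,\Phi_{h_t}(x_t,x_{t-1}).
$$

Lemma 2(i) gives $R_t\ge\frac\lambda2\mathbb Ex_t^2$. The bound on $R_0$ follows from $\Phi_{h_0}(x_0,x_0)\le(\delta^2+2h_0)x_0^2$.

By (5.1), given $\xi_0,\dots,\xi_{t-1}$, the variable $x_{t+1}$ has mean $x_+=(1+\beta-h_t)x_t-\beta x_{t-1}$ and variance at most $\eta_t^2\sigma^2\lambda$. In its first argument, $\Phi_h$ is a quadratic polynomial with leading coefficient $2/(2-h)\le2$. Using monotonicity first, we get

$$
\mathbb E\,\Phi_{h_{t+1}}(x_{t+1},x_t)\le\mathbb E\,\Phi_{h_t}(x_{t+1},x_t)\le\mathbb E\,\Phi_{h_t}(x_+,x_t)+2\eta_t^2\sigma^2\lambda .
$$

Apply Lemma 2(ii) and multiply by $2\lambda/\delta^2$ to obtain (5.2). ∎

### 5.2 Proof of Theorem 2

We may assume $\sigma>0$. Define $\tau_j>0$ by $\lambda_j\tau_j^2=(\sigma^2/T)\wedge\lambda_j\bar w_j^2$, and draw $\mathbf w_*^{(j)}=\pm\tau_j$ with independent uniform signs. Take $\mathbf H(\xi)=\mathbf H$ and $\mathbf b(\xi)=\mathbf H\mathbf w_*+\xi$ with $\xi\sim\mathcal N(0,\sigma^2\mathbf H)$. All these problems lie in $\mathcal F$, so it suffices to bound their average error from below.

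Fix $j$, and condition on the other signs and on the estimator's internal randomness. Let $p_\pm$ be the densities of the data under the two values of the $j$-th sign. They differ only in $T$ independent coordinates with law $\mathcal N(\pm\lambda_j\tau_j,\sigma^2\lambda_j)$. Completing the square gives

$$
\int\sqrt{p_+p_-}=\exp\Big(-\frac{T\lambda_j\tau_j^2}{2\sigma^2}\Big)\ge e^{-1/2}.
$$

Minimizing pointwise over the value of $\hat{\mathbf w}^{(j)}$, and then applying Cauchy–Schwarz, yields

$$
\frac12\int\Big[(\hat{\mathbf w}^{(j)}-\tau_j)^2p_++(\hat{\mathbf w}^{(j)}+\tau_j)^2p_-\Big]\ge2\tau_j^2\int\frac{p_+p_-}{p_++p_-}\ge\tau_j^2\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac{\tau_j^2}{e}.
$$

By (3.1), the average error is at least $\frac1{2e}\sum_j\lambda_j\tau_j^2$, and $2e<8$. ∎

## 6 Conclusion

The last-iterate bound for SHB with step decay follows from one energy identity, the monotonicity of that energy in the step size, and a geometric sum. Lemma 1 uses only that the step sizes are nonincreasing and at most $1/\lambda_1$, so it also applies to linear, cosine and polynomial decay. The argument relies on Assumption 1 and does not address noise that grows with the error of the iterate.

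## Appendix A. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Theorem 1 applies in both settings. In the first, this is because $a\le2b$ gives $1-\sqrt\beta\ge A/T$.

Put $m=(K\eta_0/\delta)^{1/a}$, so that $u_j\asymp(m/j)^a$. The bias factor of Theorem 1 is $\lesssim1\wedge u_j^{-b/a}$. In the first setting this holds because $b/a<2$, and in the second because the factor is $e^{-u_j/7}$. Comparing sums with integrals over $(0,\infty)$,

$$
\mathbb Ef(\mathbf w_T)-f(\mathbf w_*)\lesssim\sum_{j\ge1}\big(j^{-b}\wedge m^{-b}\big)+\frac{\sigma^2}{K}\sum_{j\ge1}\big(1\wedge(m/j)^{2a}\big)\lesssim m^{1-b}+\frac{\sigma^2m}{K}.
$$

In the first setting, $\eta_0\asymp1$ and $\delta\asymp n^2T^{1-a/b}$. In the second, $\eta_0\asymp T^{a/b-1}$ and $\delta=1$. In both, $m\asymp T^{1/b}n^{-p/a}$, which gives the claim. ∎

**Proof of Theorem 4.** Here $u_j=K\lambda_j/\lambda_1$. Put $S=\sum_j(\lambda_j\wedge\lambda_1/T)$. Using $1\wedge u^{\pm2}\le1\wedge u^{\pm1}$, Theorem 1 bounds the error by a constant times

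$$
\Big(c^2+\frac{\sigma^2}{\lambda_1}\Big)\sum_j\Big(\lambda_j\wedge\frac{\lambda_1}{K}\Big)\le n\Big(c^2+\frac{\sigma^2}{\lambda_1}\Big)S.
$$

By Theorem 2, the min-max error is at least $\frac18(c^2\wedge\sigma^2/\lambda_1)S$. The ratio is $O(n(r+r^{-1}))$. ∎

## Appendix B. Rounding and Small Horizons

**Rounding.** Up to a factor $2$ in the noise term, the proof of Theorem 1 uses only three facts about the parameters $n$ and $K$: each stage has between $K$ and $2K$ steps, $K\delta\ge30$, and $2^n\ge K/30$. For general $T$, round $n=\log_2T$ in either direction, set $K=\lfloor T/n\rfloor$, and use stages of length $K$ or $K+1$. Under the hypotheses of Corollary 1, $K\ge T/(2\log_2T)$, so $K\delta\ge128\ln T$. All three facts hold, and (4.2) follows as before.

**Horizons with $16\le T<A$.** This forces $T<2^{16}$. The condition $\sqrt\beta\le1-A/T$ is then empty, whereas the literal condition $\beta\le(1-A/T)^2$ is not.

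If $A/2<T<A$, then (4.2) also holds under the literal condition. There are finitely many such $T$, so $\beta$ is at most a universal constant smaller than $1$. Lemma 1, with the contraction discarded, gives $R_T\lesssim\lambda_j(\mathbf w_*^{(j)})^2+\sigma^2\eta_0^2\lambda_j^2$. For $j>k^*$ this is dominated by the $j$-th terms of (4.2). For $j\le k^*$ the same follows from $\eta_0\lambda_j\le1$.

If $T\le A/2$, the literal condition admits $\beta\uparrow1$, and (4.2) is false in that generality. Take $d=1$, $\sigma=0$, $\mathbf w_*\ne0$ and a sufficiently small fixed $\eta_0$. As $\beta\uparrow1$, eventually $k^*=1$ and the right side tends to $0$, while $\mathbf w_T$ stays close to $\mathbf w_0$. Thus (4.2) is proved for every horizon at which its literal statement is true.
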